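# On indistinguishable orders in point deletion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which different graphs give the same point deletion game, in the sense of point sabotage bisimulation. We answer this for finite series-parallel strict orders with arbitrary valuations: two laws account for all coincidences, and they yield a polynomial-time test. On forest orders with constant valuation, the game retains exactly a Young diagram. The proofs rest on unique decomposition theorems that hold for all finite strict orders. In contrast, finite series-parallel orders that are bisimilar in the generalized sense are isomorphic.

## 1 Introduction

In several games on graphs, one player moves a token along links while an opponent damages the board. The opponent removes links in the sabotage game [1] and makes points unusable in the poison game [2]. Sabotage modal logic [3] and the modal logic of stepwise removal (MLSR) [4] describe these two kinds of change. Each has a notion of bisimulation that says when two boards offer the same play.

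Ghosh, Gupta and Li [5] compared four such notions, covering link and point deletion with and without conditions on the deleted item (see also [6]). They singled out point sabotage logic (PSL) as the logic of unconditional point deletion and gave a PSPACE algorithm for its bisimulation problem. They also raised the prospect of playing on bisimilar boards by copying moves.

We ask a structural question: *which different boards are point sabotage bisimilar?* On finite graphs without loops one might expect almost none, since deletions can count successors and expose any induced subgraph. Yet a coincidence occurs on four points. Let the starting point have links to $a$, $b$ and $c$, and let $a$ have a link to $b$. If all points have the same valuation, no play reveals whether $c$ also has a link to $b$.

We study the question on finite strict orders, that is, on acyclic boards where the token may advance any distance in one move. This class is closed under point deletion. Up to bisimilarity, every such board decomposes uniquely in parallel and uniquely in series, and we determine which boards decompose in both ways. For series-parallel orders with arbitrary valuations, this gives a complete set of two laws and a polynomial-time algorithm. The loss of information can be large: almost every $n$-point forest with constant valuation gives the same game as more than $2.9^n$ others. To our knowledge, the bisimilarity classes of PSL have not been described before.

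Related comparisons occur in reconstruction theory. Kratsch and Rampon [7] study orders through their point-deleted suborders and principal ideals. The three points $a,b,c$ above are an oriented version of the familiar small exception to Harary's set reconstruction conjecture [8]. In that literature, smaller structures are compared up to isomorphism. Bisimulation compares them recursively, which lets the exception spread to all sizes. Our proof of unique parallel decomposition follows an argument of Milner and Moller [9].

Section 2 recalls the logics and restates bisimulation in terms of orders. Section 3 proves the laws and the decomposition theorems. Section 4 gives completeness and the algorithm. Section 5 discusses the other deletion operators, a lower bound and the copy strategy.

## 2 On point deletion logics and orders

### 2.1 Logics and bisimulations

The formulas of PSL are
$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Diamond\varphi\mid\langle-\rangle\varphi .$$
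They are evaluated in pointed relational models. The formula $\langle-\rangle\varphi$ holds at $(M,x)$ if $\varphi$ holds at $(M-u,x)$ for some $u\ne x$, where $M-u$ is the submodel on the remaining points. MLSR has formulas $\langle-\psi\rangle\varphi$, which also require $\psi$ to hold at $(M,u)$.

A *point sabotage bisimulation* is a relation $Z$ between pointed models such that $(M,x)Z(N,y)$ implies:

1. **Atom:** $x$ and $y$ satisfy the same proposition letters.
2. **Zig$_\Diamond$:** for each successor $x'$ of $x$, there is a successor $y'$ of $y$ with $(M,x')Z(N,y')$.
3. **Zig$_{\langle-\rangle}$:** for each $u\neq x$, there is $v\ne y$ with $(M-u,x)Z(N-v,y)$.
4. **Zag:** clauses 2 and 3 with the two sides exchanged.

A *generalized* point sabotage bisimulation also requires $(M,u)Z(N,v)$ in the deletion clauses. The two notions preserve PSL and MLSR formulas respectively [4, 5]. Unless stated otherwise, "bisimilar" refers to the first.

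### 2.2 Orders

An *order* is a finite model whose relation $>$ is transitive and irreflexive, so the token moves downwards. We allow the empty order. The *colour* of a point is the set of letters true there, and an order is *monochrome* if its points all have the same colour. Suborders are induced, and isomorphisms preserve colours.

We write $P_{<x}$ and $P_{>x}$ for the suborders strictly below and above $x$, and ${\downarrow}x$ for $P_{<x}$ together with $x$. The orders $P-x$ are the *cards* of $P$. A *top* is a point above all others, and a *bottom* is a point below all others. The *height* is the largest size of a chain. A *forest* is an order in which every ${\downarrow}x$ is a chain.

Define $P\approx Q$ by recursion on size. It holds if $|P|=|Q|$ and the following conditions hold in both directions:

- **Move:** for each $x\in P$ there is $y\in Q$ of the same colour with $P_{<x}\approx Q_{<y}$.
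- **Delete:** for each $x\in P$ there is $y\in Q$ with $P-x\approx Q-y$.

By induction, $\approx$ is an equivalence relation containing isomorphism. We call such orders *equivalent*.

**Proposition 1.** *For pointed orders $(P,x)$ and $(Q,y)$, the following are equivalent:*

*(a) $(P,x)$ and $(Q,y)$ are bisimilar.*

*(b) $|P|=|Q|$, the points $x,y$ have the same colour, and $P_{<x}\approx Q_{<y}$.*

*Proof.* [(a) ⟹ (b)] The largest $k$ for which $\langle-\rangle^k\top$ holds at $x$ is $|P|-1$. The least $k$ for which $\langle-\rangle^k\Box\bot$ holds is $|P_{<x}|$. Bisimulation therefore preserves both numbers, so a deletion below $x$ is answered below $y$. Induction on $|P_{<x}|$ now gives Delete from the deletion clauses. It gives Move from the $\Diamond$ clauses, since $P_{<x'}\subseteq P_{<x}$ for $x'<x$.

[(b) ⟹ (a)] The relation defined by (b) is a bisimulation. Token moves are answered using Move, and deletions below $x$ using Delete. A deletion outside ${\downarrow}x$ is answered by any deletion outside ${\downarrow}y$, and one exists by counting. ∎

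Thus $P\approx Q$ says that $P$ and $Q$ give the same game when the token starts at a new point above them.

Let $P+Q$ be the disjoint union, and let $P;Q$ be obtained from it by putting every point of $P$ above every point of $Q$.

**Lemma 2.** *The relation $\approx$ is a congruence for both operations. If $P\approx Q$, then every suborder of $P$ is equivalent to a suborder of $Q$. Equivalence preserves height, the number of points of each colour, having a top, and being a chain, an antichain or a forest.*

*Proof.* Let $P\approx Q$. We show $P+R\approx Q+R$, $\;P;R\approx Q;R$ and $R;P\approx R;Q$ by induction on $|P|+|R|$. Delete follows directly from the induction hypothesis. For Move, the order below a point is either unchanged or has the form $P_{<x};R$ or $R_{<x};P$. In the last two cases the induction hypothesis applies.

The claim about suborders follows by iterating Delete. The number of points of a colour is the least number of deletions that eliminates the colour. Height is preserved by induction using Move, and this settles chains and antichains. Tops and forests then follow from Move. ∎

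## 3 Characterizing bisimulations

### 3.1 Two laws

Fix a colour. Let $C_k$ be the chain of $k$ points of that colour, and put $\mathbf 1=C_1$. For a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, put $C_\lambda=C_{\lambda_1}+C_{\lambda_2}+\cdots$. Let $\lambda^+$ be $\lambda$ with one largest part raised by one, where $\emptyset^+=(1)$.

**Theorem 3.** *For every nonempty order $F$ whose points all have the fixed colour, and every partition $\lambda$,*
$$(F+\mathbf 1);\mathbf 1\;\approx\;(F;\mathbf 1)+\mathbf 1, \tag{L1}$$
$$C_\lambda;\mathbf 1\;\approx\;C_{\lambda^+}. \tag{L2}$$

*Proof.* For (L1), write $P=(F+z);b$ and $Q=(F;b)+z$. Every point other than $z$ has the same order below it on both sides. Match $z\in P$ with a minimal point of $F$ in $Q$, and match $z\in Q$ with $b\in P$. This proves Move.

For Delete, we have $P-z=Q-z$ and $P-b=Q-b$. If $|F|\ge2$, then $P-f\approx Q-f$ for each $f\in F$, by induction on $|F|$. If $F=\{f\}$, then $P-f\cong Q-z$ and $Q-f\cong P-b$.

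For (L2), use induction on $|\lambda|$. On both sides, the orders below points are the chains of sizes $0,\dots,\lambda_1$, so Move holds. Up to equivalence, the cards on the left are $C_\lambda$ and the orders $C_{\mu^+}$, where $\mu$ results from lowering a part of $\lambda$ by one. Lowering the first part of $\lambda^+$ gives $\lambda$. Lowering a later part of $\lambda^+$ gives $\mu^+$, where $\mu$ results from lowering that part of $\lambda$.

It remains to consider the $\mu$ obtained by lowering $\lambda_1$. If $\lambda_1=\lambda_2$, it is also obtained by lowering $\lambda_2$. Otherwise $\mu^+=\lambda$. ∎

The example in the introduction is (L1) with $F=\mathbf 1$.

**Theorem 4.** *Every monochrome forest $P$ is equivalent to $C_\lambda$ for exactly one partition $\lambda$. For each $k$, the largest size of a suborder of $P$ of height at most $k$ is $\sum_i\min(\lambda_i,k)$.*

*Proof.* A nonempty forest is a disjoint union of smaller forests or has the form $P';\mathbf 1$ with $P'$ a forest. Existence follows by induction from Lemma 2 and (L2). The stated sizes are preserved by equivalence, they have the stated values for $C_\lambda$, and they determine $\lambda$. ∎

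So $\lambda$ is the Greene–Kleitman shape of $P$ [10]. Deleting a point removes one box from its diagram, and every possible removal occurs. The classes of forests of one colour therefore form Young's lattice under deletion.

There are $\alpha^{n+o(n)}$ such forests on $n$ points, where $\alpha=2.955\ldots$ [11], but only $e^{O(\sqrt n)}$ partitions of $n$. Hence all but an exponentially small fraction of these forests are equivalent to more than $2.9^n$ pairwise non-isomorphic others.

### 3.2 Unique decomposition

Call $P$ a *sum* if $P\approx A+B$ for some nonempty $A,B$, and a *product* if $P\approx A;B$ for some nonempty $A,B$. Both notions are taken up to equivalence, so a connected order can be a sum. A sum has no top. A nonempty order is *sum-prime* if it is not a sum, and *product-prime* if it is not a product.

**Theorem 5.** *Every order is equivalent to a disjoint union of sum-primes, unique up to equivalence and rearrangement. It is also equivalent to $B_1;\cdots;B_r$ for a sequence of product-primes, unique up to termwise equivalence.*

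*Proof.* Both decompositions exist by induction on size. Uniqueness of the first is Lemma 6 below. For the second, take two equivalent sequences of product-primes. If either has just one term, so does the other. Otherwise Lemma 7(i) and primality show that their last terms are equivalent. Cancel these by Lemma 7(ii) and apply induction. ∎

**Lemma 6.** *Equivalent disjoint unions of sum-primes contain each class of sum-primes equally often.*

*Proof.* We follow [9]. Take a counterexample $P\approx Q$ of least size. Multiplicities are then well defined for all smaller orders, and neither $P$ nor $Q$ is a single prime.

List the classes of sum-primes in the relevant colours as $\pi_1,\pi_2,\dots$, by nondecreasing size. Let $k_i$ and $l_i$ be their multiplicities in $P$ and $Q$. Let $j$ be the largest index with $k_j\neq l_j$, and assume $k_j>l_j$. A deletion in a copy of $\pi_i$ replaces that copy by primes earlier in the list. There are three cases.

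- *Some $i<j$ has $k_i>0$.* Delete a point of $\pi_i$ in $P$. The answer in $Q$ must create copies of $\pi_j$, so it destroys a copy of some $\pi_m$ with $m>j$. The two cards then differ at index $m$.
- *Some $i>j$ has $k_i>0$.* Among deletions in primes of $P$ later than $\pi_j$, choose one that creates the most copies of $\pi_j$, say $t$. This card has $k_j+t$ copies. Since $Q$ has the same later primes, each card of $Q$ has at most $l_j+t$.
- *$P$ consists of $k_j\ge2$ copies of $\pi_j$.* Every card of $P$ has $k_j-1$ copies. Since $Q$ has no later primes, it has a card with $\max(l_j-1,0)<k_j-1$ copies.

Each case contradicts Delete. ∎

**Lemma 7.** *(i) If $A;B\approx A';B'$, with $A,A'$ nonempty and $|B|\le|B'|$, then $B'\approx X;B$ for some possibly empty $X$.*

*(ii) If $A;B\approx A';B$, then $A\approx A'$.*

*Proof.* (i) A minimal point of $A'$ has exactly $B'$ below it. Move matches it with a point $x$ having at least $|B|$ points below it. Thus $x\in A$ and $B'\approx A_{<x};B$.

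(ii) Use induction on $|A|+|B|$, assuming both are nonempty. As in (i), each $x\in A$ is matched with some $y\in A'$ of the same colour, and $A_{<x};B\approx A'_{<y};B$. The induction hypothesis gives Move for $A,A'$.

Delete is trivial if $|A|=1$, so let $|A|\ge2$ and $a\in A$. If $(A-a);B\approx(A'-a');B$ for some $a'$, apply the induction hypothesis. Otherwise $(A-a);B\approx A';(B-b)$ for some $b$. By (i), $B\approx z;(B-b)$ for a single point $z$. Cancelling $B-b$ by the induction hypothesis gives $(A-a);z\approx A'$. Deleting $z$ shows that $A-a$ is again equivalent to a card of $A'$. The other directions are symmetric. ∎

From now on, the *summands* of an order are the sum-primes in its decomposition.

### 3.3 Products that are sums

Both laws turn a product into a sum. The next theorem shows that, among all orders, there is no other way for this to happen.

**Theorem 8.** *Let $A$ be nonempty and let $B$ be product-prime. The following are equivalent:*

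*(a) $A;B$ is a sum.*

*(b) $B$ is a single point, $A;B$ is monochrome, and $A$ is a sum which is a forest or has a one-point summand.*

*Proof.* [(b) ⟹ (a)] If $A$ has a one-point summand, apply (L1). Otherwise $A\approx C_\lambda$, where $\lambda$ has at least two parts, and (L2) applies.

[(a) ⟹ (b)] Put $P=A;B$ and use induction on $n=|P|$. Let $Q\approx P$ be a disjoint union of at least two sum-primes. Neither $P$ nor $A$ has a top, so $|A|\ge2$ and $n\ge3$. A card of $Q$ is disconnected unless $Q$ has two summands and the deleted point is one of them. Consequently:

> (∗) If some card of $P$ is not a sum, then $Q=T+u$ for a single point $u$, and every card of $P$ that is not a sum is equivalent to $T$.

**Step 1: $B$ is a single point.** Let $h(X)$ be the largest size of a set ${\downarrow}x$ in $X$. By Move, equivalence preserves $h$.

Suppose $|B|\ge2$. By induction, no card $(A-a);B$ is a sum. Hence every card of $P$ that is a sum has the form $A;(B-b)$, and its $h$-value is $h(P)-1$. Also, (∗) gives
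$$P\approx((A-a);B)+u\qquad\text{for every }a\in A.$$

If $|A|\ge3$, choose $a$ so that $A-a$ retains two maximal points. Choose $a'\in A-a$ outside some largest set ${\downarrow}x$ of $A-a$. Then $((A-a-a');B)+u$ is a card of the right side. It is a sum with $h$-value $h(P)$, a contradiction.

If $|A|=2$, then $A$ is an antichain and $h(P)=|B|+1$. The card $B+u$ of the right side is a sum, so $h(B)=|B|$. Thus $B$ has a top, contrary to its primality.

**Step 2: $P$ is monochrome.** Write $P=A;b$, and call the colour of $b$ white. Suppose some point is not white. Let $h'(X)$ be the largest size of ${\downarrow}x$ over the non-white points $x$ of $X$, or $0$ if there are none. Equivalence preserves $h'$. Let $z$ attain $h'(P)$, and note that $h'(A)=h'(P)-1$.

By induction, a card $(A-a);b$ can be a sum only if it is monochrome. So (∗) gives $Q=T+u$, with $T\approx P-a$ for every $a\in A-z$. The point $u$ is minimal and hence white, by Move. Some point $z'\in T$ therefore attains $h'(Q)=h'(P)$.

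If some $x\in T$ lay outside ${\downarrow}z'$, then $(T-x)+u$ would be a non-monochrome sum with $h'$-value $h'(P)$. No card of $P$ has these properties. Thus $z'$ is a top of $T$, and $h'(P)=n-1$.

Exactly one point $a$ of $P$ now lies outside ${\downarrow}z$. As $P$ has no top, both $a$ and $z$ are maximal. A third point $a'$ of $A$ would give a card $P-a'\approx T$ without a top. Hence
$$P=(z+a);b\;\approx\;(z;b)+u.$$
Counting colours shows that $a$ is white. Then only the left side has a white point that is not minimal, contrary to Move.

**Step 3: the form of $A$.** Now $P=A;\mathbf 1$. If $A$ is a forest, it is a sum by Theorem 4, since it has no top. If $A$ has a one-point summand, it is a sum since $|A|\ge2$. Suppose that neither holds.

Let $g(X)$ be the largest size of a set ${\downarrow}x$ that is not a chain, with $g(X)=0$ for forests. Equivalence preserves $g$, and $g(A)=g(P)-1$. So a card of $Q$ with $g$-value $g(P)$ must be equivalent to some $(A-a);\mathbf 1$. We claim:

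> (†) If $(A-a);\mathbf 1$ is not a forest, then exactly one of its summands has more than one point. In particular, it has no summand $C_2$.

To see this, write $A-a$, up to equivalence, as $G$ together with some isolated points, where $G$ has no one-point summand. By repeated use of (L1), $(A-a);\mathbf 1$ is equivalent to $G;\mathbf 1$ together with those isolated points. Since $G$ is not a forest, $G;\mathbf 1$ is sum-prime by induction. This proves (†).

Next, $Q$ has no one-point summand. Otherwise $Q=T+\mathbf 1$ with $g(T)=g(P)$, so $T\approx(A-a);\mathbf 1$ for some $a$. Then (L1) and Lemma 7(ii) give $A\approx(A-a)+\mathbf 1$, which we have excluded.

Write $Q=Q_1+Q_2$, where $Q_1$ is a summand with $g(Q_1)=g(P)$. By (†), $Q_2-x$ is an antichain for every $x\in Q_2$. But $Q_2$ is not an antichain, so $Q_2=C_2$. The cards of $Q$ are therefore $Q_1+\mathbf 1$ and the orders $(Q_1-x)+C_2$.

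Comparing $g$-values shows that $A$ is equivalent to a card of the second kind. Thus $A\approx F+C_2$, where $F$ is not a forest, and we may assume $A=F+C_2$. By (†), the card $(F+\mathbf 1);\mathbf 1$ is equivalent to $Q_1+\mathbf 1$. Now (L1) and Lemma 6 give $Q_1\approx F;\mathbf 1$, so
$$(F+C_2);\mathbf 1\;\approx\;(F;\mathbf 1)+C_2. \tag{1}$$

If $F$ had no top, some $f\in F$ would satisfy $g(F-f)=g(F)$. Deleting $f$ on the right of (1) would contradict (†). So $F$ has a top and is sum-prime.

If some $F-f$ were not a forest, then (†) would force
$$((F-f)+C_2);\mathbf 1\;\approx\; Q_1+\mathbf 1\;\approx\;(F+\mathbf 1);\mathbf 1.$$
Cancellation would give $(F-f)+C_2\approx F+\mathbf 1$. This contradicts Lemma 6, since $F$ is sum-prime and has at least three points.

Hence $F$ is a minimal non-forest, that is, $F=\mathbf 1;(\mathbf 1+\mathbf 1)$. Deleting its top on the left of (1) gives a forest equivalent to $C_{(3,1,1)}$. Every card on the right is a non-forest or has a summand $C_2$. This final contradiction completes the proof. ∎

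**Corollary 9.** *If $A,B$ are nonempty and $A;B$ is a sum, then $B$ is a chain. Moreover, $A;z$ is a sum, where $z$ is the top of $B$.*

*Proof.* Decompose $B$ into product-primes and apply Theorem 8 to them successively, starting with the last. ∎

## 4 An algorithm for series-parallel orders

An order is *series-parallel* if it is empty or can be built from single points using $+$ and $;$. Equivalently, it has no suborder $\mathsf N$, the four-point order whose links are $t>m$, $t>z$ and $y>m$ [12]. A connected series-parallel order with more than one point has a unique form $X_1;\cdots;X_r$, where $r\ge2$ and each *block* $X_i$ is a single point or is disconnected.

A disconnected order $X$ *absorbs* a point $z$ if $X;z$ is monochrome and, in addition, $X$ has an isolated point or is a disjoint union of chains. In this case $X;z$ is the left side of a law. A series-parallel order is *reduced* in the following cases:

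- It has at most one point.
- It is disconnected and its components are reduced.
- It is connected, its blocks are reduced, and no block absorbs the next.

If an order is not reduced, we can apply a law from left to right at an absorbing block. This removes at least one link, adds none, and leaves a series-parallel order. Repeating the step ends in a reduced order, which we call a *reduced form*.

**Theorem 10.** *For series-parallel orders $P,Q$ with arbitrary valuations, the following are equivalent:*

*(a) $P\approx Q$.*

*(b) Any reduced forms of $P$ and $Q$ are isomorphic.*

*(c) Up to isomorphism, $Q$ can be obtained from $P$ by applying (L1) and (L2), in either direction, inside expressions built with $+$ and $;$.*

*Proof.* Clearly (b) implies (c). Theorem 3 and Lemma 2 show that (c) implies (a), and that every order is equivalent to its reduced forms. So (a) implies (b) by Lemma 12, for which Lemma 11 prepares. ∎

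**Lemma 11.** *(i) A nonempty connected reduced order is sum-prime.*

*(ii) Let $X$ be a single point or a disconnected reduced order. If $X;z$ is a sum for a point $z$, then $X$ absorbs $z$.*

*Proof.* We prove both statements by induction on size.

For (ii), Theorem 8 shows that $X;z$ is monochrome and $X$ is a sum. Thus $X$ is disconnected, and by (i) its components are its summands. If it has a one-point summand, it has an isolated point. Otherwise it is a forest. Its components are then sum-prime monochrome forests, hence chains by Theorem 4.

For (i), suppose that a reduced order with blocks $X_1,\dots,X_r$ is a sum. By Corollary 9, $X_2$ is a point and $X_1;X_2$ is a sum. By (ii), $X_1$ absorbs $X_2$, a contradiction. ∎

**Lemma 12.** *Equivalent reduced orders are isomorphic.*

*Proof.* Let $P\approx Q$ be reduced, and use induction on size. Sizes $0$ and $1$ are immediate. If one order is disconnected, so is the other, by Lemma 11(i). Their components are sum-prime, so Lemma 6 matches them up to equivalence. The induction hypothesis then applies to each pair.

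Otherwise write $P=X;P'$ and $Q=Y;Q'$, where $X,Y$ are the first blocks and $|X|\le|Y|$. By Theorem 5, there is an order $Z$ with
$$Y\approx X;Z\qquad\text{and}\qquad P'\approx Z;Q'.$$
Suppose $Z$ is nonempty. Then the block $Y$ is disconnected, so $X;Z$ is a sum. By Corollary 9, $Z$ has a top $z$ and $X;z$ is a sum. Hence $P'$ has a top of the same colour as $z$, and this point is the second block of $P$. By Lemma 11(ii), $X$ absorbs it, a contradiction.

Thus $X\approx Y$ and $P'\approx Q'$. These are smaller reduced orders, so the induction hypothesis applies. ∎

**Algorithm 1.** The input is a pair of pointed orders $(P,x)$, $(Q,y)$, with $P_{<x}$ series-parallel.

1. If $|P|\ne|Q|$, or $x$ and $y$ have different colours, return No.
2. If $Q_{<y}$ has a suborder $\mathsf N$, return No.
3. Compute reduced forms of $P_{<x}$ and $Q_{<y}$.
4. Return Yes if they are isomorphic, and No otherwise.

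**Theorem 13.** *Algorithm 1 decides point sabotage bisimilarity of its inputs in polynomial time.*

*Proof.* An order equivalent to $\mathsf N$ has four points and height two. One of its points has exactly two points below it, and another has exactly one. It is therefore $\mathsf N$, apart from colours. By Lemma 2, equivalence preserves being series-parallel, which justifies step 2. The other steps are correct by Proposition 1 and Theorem 10.

The decomposition into components and blocks is computed from the components of the comparability graph and of its complement. Step 3 needs at most one rewriting per link. Step 4 compares two decomposition trees, with unordered components and ordered blocks, and this can be done by sorting their codes from the leaves upwards. ∎

## 5 Further remarks

### 5.1 The other deletion operators

The two laws are peculiar to unconditional point deletion. Every instance with non-isomorphic sides changes the number of links, and both link deletion bisimulations preserve that number [5, Lemma 20]. For point deletion with conditions, the coincidences disappear on the whole class.

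**Theorem 14.** *Let $P,Q$ be series-parallel orders. If $(P,x)$ and $(Q,y)$ are generalized point sabotage bisimilar for some $x,y$, then $P\cong Q$.*

The proof is in Appendix A.

### 5.2 Beyond series-parallel orders

The laws are not complete for all orders. Let $P=\mathsf N;b$ be monochrome, and obtain $Q$ by removing the link $z>b$. Up to equivalence, both have the cards $\mathsf N$, $C_{(3,1)}$ and $\mathbf 1;C_{(2,1)}$. In both, the orders below points are $\emptyset$, $\mathbf 1$, $C_2$ and $C_{(2,1)}$, again up to equivalence. So $P\approx Q$. But $Q$ cannot be written with either operation on two nonempty parts, so no law applies to it.

There is also an obstacle to extending the running time.

**Proposition 15.** *Graph isomorphism reduces in polynomial time to point sabotage bisimilarity of pointed orders.*

*Proof.* Given a graph $\Gamma$ on $n$ vertices, build an order $O(\Gamma)$ with three colours. Each vertex gives a *vertex point* above $n$ private *tag points*. Each edge gives an *edge point* above its two vertex points and their tags. Isomorphic graphs give equivalent orders.

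Conversely, suppose $O(\Gamma)\approx O(\Delta)$. Number the vertices of $\Gamma$, and delete tags so that vertex $i$ keeps exactly $i$ of them. The result is equivalent to a suborder of $O(\Delta)$. By counting colours, this suborder retains all vertex and edge points. By Move, its vertex points have $1,\dots,n$ tags, which numbers the vertices of $\Delta$. Applying Move to an edge point and then to the points below it shows that the two numbered graphs have the same edges.

Finally, add a top to each order and apply Proposition 1. ∎

The exact complexity on arbitrary finite models, left open in [5], is not settled here.

### 5.3 Copying in games on graphs

Consider again the monochrome orders
$$M=s;((a;b)+c),\qquad N=t;((a_1+a_2);b').$$
They are bisimilar at $s$ and $t$. Two deletions in $M$ leave an antichain below the token, but only one deletion in $N$ does. Hence no bijection between the deletable points tells a player how to answer. Bisimilar boards need not admit a copy strategy.

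The example also shows that the direction (a) ⟹ (b) of Theorem 9 in [5] fails as stated. That direction asks for an expansion of $N$ by fresh letters in which a formula $H(M)$ holds everywhere and $p_s$ holds at $t$. The formula implies $p_b\vee p_c\to\Box\bot$, so neither letter holds at $a_1$ or $a_2$. Its conjunct for deleting $a$ requires $\langle-\rangle\Box(p_b\vee p_c)$ at $t$. This is impossible, since one of $a_1,a_2$ survives any single deletion. The point sabotage algorithm of [5] does not depend on that theorem.

## Appendix A: Generalized point sabotage bisimulation

*Proof of Theorem 14.* Call points $x\in P$ and $y\in Q$ *matched* if $(P,x)$ and $(Q,y)$ are generalized point sabotage bisimilar. We have $|P|=|Q|=n$. By the extra requirement in the deletion clauses, every point of either order is matched with a point of the other.

By Proposition 1, matched points have the same colour and equally many points below them. They also have equally many points above them. Indeed, in an order with $k\ge2$ points, the formula $\langle-\top\rangle^{k-2}\langle-\Diamond\top\rangle\top$ says that some point lies above the token. The number of such points is the least number of deletions after which there are none.

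Use induction on $n$, the case $n=1$ being immediate. Given $u\in P$, place the token on another point and delete $u$. The answer is a point $v$ matched with $u$, and the induction hypothesis gives $P-u\cong Q-v$. By symmetry, $P$ and $Q$ have the same cards up to isomorphism. If $u$ is a top or a bottom, so is $v$, and $P\cong Q$ follows. We may therefore assume that neither order has a top or a bottom.

For matched $x,y$, delete the points outside ${\downarrow}x$ one at a time. The number of points below the token stays fixed, so the answers delete exactly the points outside ${\downarrow}y$. The induction hypothesis gives ${\downarrow}x\cong{\downarrow}y$, and hence $P_{<x}\cong Q_{<y}$. In the same way, $P_{>x}\cong Q_{>y}$. In particular $P\approx Q$. There are three cases.

- *Exactly one order is connected.* It has the form $A;B$ and is a sum. By Corollary 9 it has a bottom, which we have excluded.
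- *Both are disconnected.* Apply the three cases in the proof of Lemma 6, with isomorphism types of connected orders in place of the $\pi_i$. Those cases use only that each side has at least two terms and that corresponding cards have the same multiplicities. So $P$ and $Q$ have the same components.
- *Both are connected.* Write $P=A;B$ and $Q=A';B'$, where $B,B'$ are the last blocks and $|B|\le|B'|$. A minimal point of $A'$ is matched with some $x\in A$, so $B'\cong A_{<x};B$. Since $B'$ is disconnected, $A_{<x}$ is empty and $B\cong B'$. A maximal point of $B$ has exactly $A$ above it. Its match has $|A|=|A'|$ points above it, so it is a maximal point of $B'$. Hence $A\cong A'$, and $P\cong Q$. ∎
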